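\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\im}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Clustering Stationary Gaussian Processes with\\ Arbitrary Spectra at the Optimal Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how different stationary Gaussian processes must be for $N$ independent noisy observations of length $M$ to be clustered without error when nothing is known about the spectra. The spectra may be rough or unbounded and may contain lines, so the processes need not be ergodic. Separation is measured by a capped Bhattacharyya distance $\Delta_m$ between the laws of $m$ consecutive samples. Suppose that each cluster holds a fixed fraction of the data, and that $N$ is at least polylogarithmic in $M$ and logarithmic in the signal-to-noise ratio. We give a polynomial-time algorithm that finds the clusters, and their number, once $\Delta_{\lceil 3M/4\rceil}$ exceeds a constant multiple of $\log N+\sqrt{M\log N/N}$. No algorithm can improve on this order, even for bounded spectra. If separation is measured on all $M$ samples, the threshold is instead of order $\log N+M/N$, and we again prove both directions. The signal-to-noise ratio affects neither threshold. It appears in the condition on $N$, from which we show that it cannot be removed.
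\end{abstract}

\section{Introduction}

Suppose that $N$ noisy records of length $M$ have been produced by an unknown number $L$ of stationary random processes, and that the records are to be grouped by the process behind them. How different must the processes be for this to be possible, and how does the answer depend on $M$, $N$, and the noise level?

Classical results on this problem concern the limit $M\to\infty$ or rest on mixing conditions \cite{kakizawa,ryabko,khaleghi}. Tschannen and B\"olcskei \cite{tb15,tb17} studied the tradeoff between spectral overlap, noise, and observation length for nonparametric Gaussian models at finite $M$. They gave a sufficient condition for the success of two algorithms based on the $L^1$-distance between estimated power spectral densities (PSDs). The condition requires bounded PSDs and quickly decaying autocorrelations, and it has no converse. Later guarantees cover linear systems of finite order \cite{chenpoor,blmy}, finite Markov chains \cite{lee}, and two-sample testing for smooth PSDs \cite{nadin}. Algorithms for general Gaussian mixtures \cite{bdhkkk} need no regularity, but they use a number of observations polynomial in $M$. The limits of clustering with $N\ll M$ are well understood for isotropic Gaussians that differ in their means. There the squared distance between the means must be of order $\log N+\sqrt{M\log N/N}$ \cite{gv,ndaoud}.

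The obstacle for general spectra is their dynamic range. Two processes may differ only in weak components lying between strong peaks, and these peaks dominate any fixed distance between estimated PSDs. They have to be suppressed by a filter learned from unlabeled data. Toeplitz covariance estimates whose error is small compared with the largest eigenvalue \cite{eldar} are not accurate enough for this.

\paragraph*{Contributions}
We find the order of the separation needed for correct clustering of arbitrary stationary Gaussian processes in white noise. Theorem~\ref{thm:main} gives a polynomial-time algorithm that attains the rate known for isotropic mixtures, provided that the separation is present in slightly shortened records. It needs only polylogarithmically many observations. Theorem~\ref{thm:low1} is the matching converse. Theorem~\ref{thm:low2} shows that the shortening is necessary: on the order of $M/N$ samples at the end of each record can be decisive for a classifier that knows the models and yet be useless for clustering. This leads to a second, larger threshold.

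The algorithm combines several known ideas. Recursive whitening and splitting is due to Brubaker and Vempala \cite{bv}. Averaging over sliding windows is the spatial smoothing of array processing \cite{swk}. We control noise in the $\ell_\infty\to\ell_1$ norm following Gu\'edon and Vershynin \cite{guedon}. The dynamic range is handled by Lemma~\ref{lem:filter}, a bound derived from Christoffel functions, which we insert into the matrix concentration inequalities of \cite{bbvh}.

\paragraph*{Notation}
We write $[N]=\{1,\dots,N\}$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product, and $\preceq$ is the semidefinite order. A frequency $f\in[0,1)$ is identified with $z=e^{2\pi\im f}$. For a measure or density $\mu$ on $[0,1)$, $T_m(\mu)$ is the $m\times m$ Toeplitz matrix with entries $\int z^{j-k}\dd\mu$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

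\section{Formal problem statement and algorithm}\label{sec:alg}

We observe independent vectors $x_1,\dots,x_N\in\R^M$. The vector $x_i=(x_i[0],\dots,x_i[M-1])^T$ is a segment of the process $X^{(\ell_i)}+W$, where $\ell_i\in[L]$ is an unknown label. Each $X^{(\ell)}$ is an arbitrary real zero-mean stationary Gaussian process, and $W$ is independent white Gaussian noise of variance $\sigma^2>0$. Let $\mu_\ell$ be the spectral measure of $X^{(\ell)}+W$, and let $\kappa$ be one plus the largest signal-to-noise ratio, so that
\begin{equation}\label{eq:model}
\mathrm d\mu_\ell\ge\sigma^2\dd f,\qquad \mu_\ell([0,1))\le\kappa\sigma^2 .
\end{equation}
We are given an integer $\gamma\ge2$ such that every label occurs at least $N/\gamma$ times. In particular $L\le\gamma$. The task is to recover the partition of $[N]$ defined by the labels. None of $L$, $\sigma^2$, $\kappa$, and the $\mu_\ell$ is known.

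For positive definite matrices $R,R'$, put
\[
\Delta(R,R')=\big\|(R+R')^{-1/2}(R-R')(R+R')^{-1/2}\big\|_F^2=\sum_j\Big(\frac{\vartheta_j-1}{\vartheta_j+1}\Big)^2,
\]
where the $\vartheta_j$ are the eigenvalues of $R^{-1}R'$. The \emph{separation at length $m$} is
\[
\Delta_m=\min_{k\ne\ell}\Delta\big(T_m(\mu_k),T_m(\mu_\ell)\big),
\]
with $\Delta_m=\infty$ if $L=1$. The quantity $\Delta$ is unchanged by invertible linear maps of the data. If both quadratic forms are restricted to a subspace of codimension $q$, the resulting value $\Delta'$ satisfies
\begin{equation}\label{eq:restrict}
\Delta-2q\le\Delta'\le\Delta .
\end{equation}
Indeed, in coordinates with $R+R'=I$, the restriction deletes $q$ rows and $q$ columns of a matrix of norm at most one. In particular, $\Delta_M-2(M-m)\le\Delta_m\le\Delta_M$ for $m\le M$.

The Bhattacharyya distance between $\mathcal N(0,R)$ and $\mathcal N(0,R')$, which governs the error of a classifier that knows both laws, is $\mathcal B=\frac14\sum_j\log\frac{(1+\vartheta_j)^2}{4\vartheta_j}$. If all $\vartheta_j$ lie in $[1/\Theta,\Theta]$, the inequalities $x\le-\log(1-x)\le x(1-\log(1-x))$ give
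\begin{equation}\label{eq:bhat}
\Delta\le4\mathcal B\le(1+\log\Theta)\Delta .
\end{equation}
Under \eqref{eq:model} one can always take $\Theta=m\kappa$. Thus $\Delta$ is, up to constants, the Bhattacharyya distance with the contribution of each direction capped.

The algorithm has three parameters: $\gamma$, a failure probability $\delta\in(0,1/2]$, and a window length $m\in[M]$. Set
\[
r=M-m+1,\qquad \tau=4\gamma+\log(1/\delta),\qquad\lambda=\tau+\log N,
\]
and define the windows and the smoothed covariance of observation $i$ by
\[
x_{i,t}=(x_i[t],\dots,x_i[t+m-1])^T,\qquad C_i=\frac1r\sum_{t=0}^{r-1}x_{i,t}x_{i,t}^T .
\]
We use a deterministic polynomial-time algorithm of Alon and Naor \cite{an}. Given a real matrix $G$, it returns sign vectors $s,t$ for which $s^TGt$ is at least $c_0$ times the maximum over all sign vectors, where $c_0\in(0,1]$ is an absolute constant.

\medskip
\noindent{\bf The splitting routine.} {\it Given disjoint sets $S_1,S_2,S_3,S'\subset[N]$, partition $S'$ as follows.

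\noindent{\bf Step 1:} Form $\hat C=\frac{36\gamma^2}{N}\sum_{i\in S_1}C_i$, and put $u_i=\hat C^{-1/2}x_{i,0}$ for $i\in S_2\cup S_3\cup S'$.

\noindent{\bf Step 2:} Let $\Phi_i$ be the orthogonal projection of $u_iu_i^T$ onto the $m$-dimensional space
\[
\cV=\{\hat C^{-1/2}T\hat C^{-1/2}: T\text{ real symmetric Toeplitz}\}.
\]
Let $\bar\Phi_2$ and $\bar\Phi_3$ be the averages of the $\Phi_i$ over $S_2$ and $S_3$.

\noindent{\bf Step 3:} Apply the Alon--Naor algorithm to $G_{ij}=\ip{\Phi_i-\bar\Phi_2}{\Phi_j-\bar\Phi_3}$, $i\in S_2$, $j\in S_3$, to obtain $s,t$. Put $Y=\sum_{i\in S_2}s_i(\Phi_i-\bar\Phi_2)$.

\noindent{\bf Step 4:} Obtain $A$ from $Y/\|Y\|_F$ by clipping its eigenvalues to $[-\lambda^{-1/2},\lambda^{-1/2}]$. If $Y=0$, put $A=0$.

\noindent{\bf Step 5:} Sort the scores $u_i^TAu_i$, $i\in S'$, and cut the list at every gap larger than $8\sqrt\lambda$.}

\noindent If one of the four sets is empty or $\hat C$ is singular, $S'$ is left unsplit.

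\medskip
\noindent{\bf The recursive whitening (RW) algorithm.} {\it

\noindent{\bf Step 1:} Place each index, independently and uniformly at random, in one of $9\gamma$ folds $F_{h,j,a}$, where $h,a\in[3]$ and $j\in[\gamma]$.

\noindent{\bf Step 2:} For each $h\in[3]$, perform a run starting from the single cell $[N]$. In round $j=1,\dots,\gamma$, replace every cell $S$ by the output of the splitting routine for $S_a=S\cap F_{h,j,a}$ and $S'=S\setminus(S_1\cup S_2\cup S_3)$.

\noindent{\bf Step 3:} Link two indices if they share a cell at the end of some run, and return the connected components.}
\medskip

RW takes time polynomial in $M$ and $N$, where we count real arithmetic operations and treat eigendecompositions as exact.

\section{Performance results}

Put $K=(\gamma\log(2/\delta))^{C_*}$, where $C_*$ is a sufficiently large absolute constant. For fixed $\gamma$ and $\delta$ this is a constant, and it does not depend on the spectra or on the noise.

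\begin{thm}\label{thm:main}
Let the data follow the model of Section~\ref{sec:alg}. Suppose that
\begin{equation}\label{eq:N}
N\ge K\Big(\frac{M}{M-m+1}+\log\kappa+\log^3(2MN)\Big)
\end{equation}
and that the separation condition
\begin{equation}\label{eq:sep}
\Delta_m\ge K\Big(\log N+\sqrt{\frac{m\log N}{N}}\Big)
\end{equation}
holds. Then RW returns the true partition with probability at least $1-\delta$.
\end{thm}

Two choices of $m$ give the two thresholds.

\begin{cor}\label{cor:main}
Let $N\ge2K(\log\kappa+\log^3(2MN))$. RW returns the true partition with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m=\lceil3M/4\rceil$ and $\Delta_{m}\ge K\big(\log N+\sqrt{M\log N/N}\big)$;
\item[(b)] $m=M+1-\lceil2KM/N\rceil$ and $\Delta_M\ge5K(\log N+M/N)$.
\end{enumerate}
\end{cor}

In both cases $KM/r\le N/2$, so \eqref{eq:N} holds. In case (b), \eqref{eq:sep} follows from $\Delta_m\ge\Delta_M-4KM/N$ and $2\sqrt{M\log N/N}\le\log N+M/N$.

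The converses hold for all algorithms, including randomized and inefficient ones. An \emph{instance} consists of the models and the labels. We call a class of instances \emph{unclusterable} if every algorithm returns a wrong partition with probability at least $1/2$ on some instance in the class. In the next two theorems $L=2$ and $\gamma=3$.

\begin{thm}\label{thm:low1}
Let $N\ge9$ and $M\ge\max\{8,\log N\}$. The instances whose noisy PSDs take values in $[1/2,3/2]$ and satisfy
\[
\Delta_{\lceil3M/4\rceil}\ge c\Big(\log N+\sqrt{\frac{M\log N}{N}}\Big)
\]
form an unclusterable class.
\end{thm}

\begin{thm}\label{thm:low2}
There are absolute constants $c,C>0$ such that the following classes are unclusterable:
\begin{enumerate}
\item[(a)] for $2\log M\le N\le cM$, the instances with $\kappa\le M^C$ and $\Delta_M\ge cM/N$;
\item[(b)] for $m\le M$ and $2\log m\le N\le cm$, the instances with $\Delta_m\ge cm/N$ and no bound on $\kappa$.
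\end{enumerate}
\end{thm}

All proofs are in the Appendix. To summarize, fix $\gamma\ge3$, $\delta<1/2$, and a sufficiently large polynomial bound on $\kappa$ in terms of $M$. Let $N$ be as in Corollary~\ref{cor:main} and $M$ as in Theorem~\ref{thm:low1}. Then the smallest separation that guarantees correct clustering is of order
\[
\log N+\sqrt{\frac{M\log N}{N}}\quad\text{for }\Delta_{\lceil3M/4\rceil},
\qquad\qquad
\log N+\frac MN\quad\text{for }\Delta_M .
\]
Any fixed fraction in $[3/4,1)$ can replace $3/4$. On shortened records, arbitrary spectra are thus no harder than spectra with values in $[1/2,3/2]$. On full records they are strictly harder once $M\gg N\log N$. The reason is that the models in Theorem~\ref{thm:low2}(a) differ essentially only in the residual variance of a common linear predictor with about $M$ unknown coefficients. All records together supply only a small multiple of $M$ residuals, too few to learn the predictor.

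Given the separation, the noise enters Theorem~\ref{thm:main} only through the additive term $\log\kappa$. The signal-to-noise ratio may therefore be exponentially large in $N$. Theorem~\ref{thm:low2}(b), with $m=\lceil3M/4\rceil$ and $N\approx\sqrt M$, shows that Theorem~\ref{thm:main} would be false without a term depending on $\kappa$.

We next compare with \cite{tb15}. There the PSDs $s_\ell$ of the $X^{(\ell)}$ are bounded by $B$, and $d=\min_{k\neq\ell}\frac12\|s_k-s_\ell\|_1$ must exceed $2\mu_{\max}$. The bias term $\mu_{\max}$ is at least $\sum_j\min\{1,|j|/M\}|r_\ell[j]|$ for each autocorrelation function $r_\ell$. Let $m=\lceil3M/4\rceil$, and let $\mathsf F_m=\sum_{|j|<m}(1-|j|/m)z^j$ be the Fej\'er kernel. Then $\|\mathsf F_m*s_\ell-s_\ell\|_\infty\le\frac43\mu_{\max}$, so
\[
\|T_m(s_k-s_\ell)\|_F^2\ge m\|\mathsf F_m*(s_k-s_\ell)\|_2^2\ge m(2d/3)^2 .
\]
Hence $\Delta_m\ge M\eta^2/12$ with $\eta=d/(B+\sigma^2)$. Corollary~\ref{cor:main}(a) thus requires a length $M$ of order
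\[
\frac{\log N}{\eta^2}+\frac{\log N}{N\eta^4},
\]
without the window-dependent factor in \cite{tb15}. It also applies where the condition of \cite{tb15} cannot hold. For example, add $q$ sinusoids with Gaussian amplitudes and arbitrary frequencies to each model. By \eqref{eq:restrict}, this lowers $\Delta_m$ by at most $8q$, whatever their powers. Subject to \eqref{eq:N}, RW therefore tolerates a number of unknown spectral lines proportional to $M$, with no condition on their spacing.

Some limitations remain. Unlike \cite{tb15}, we need independent observations, clusters of comparable size, and \eqref{eq:N}. We have not optimized the dependence on $\gamma$ and $\delta$, and we do not claim that $\log\kappa+\log^3(2MN)$ is the smallest possible order. Finally, the thresholds are tight in terms of $\Delta$. Passing to $\mathcal B$ through \eqref{eq:bhat} can cost a factor $1+\log(M\kappa)$.

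\appendix

Theorem~\ref{thm:main} rests on the following statement about a single call of the splitting routine. We first deduce Theorem~\ref{thm:main} from it, then prove it, and finally prove the converses. Put $n_0=N/(18\gamma^2)$.

\begin{thm}\label{thm:split}
Assume \eqref{eq:N} and \eqref{eq:sep}. Fix a nonempty $\cL\subset[L]$ and disjoint sets $S_1,S_2,S_3,S'$ of indices with labels in $\cL$. Suppose that each label in $\cL$ occurs at least $n_0$ times in each of the four sets. With probability at least $1-5\gamma e^{-\tau}$, the splitting routine never separates two indices with the same label, and it makes at least one cut if $|\cL|\ge2$.
\end{thm}

\subsection*{Proof of Theorem \ref{thm:main}}

By the Chernoff bound, every fold contains each label at least $n_0$ times, except with probability $9\gamma^2e^{-N/(72\gamma^2)}\le\delta/2$. Fix such folds.

For every run $h$, round $j$, and nonempty $\cL\subset[L]$, consider the set of all indices that have labels in $\cL$ and do not lie in the folds of earlier rounds of run $h$. This set does not depend on the observations, so Theorem~\ref{thm:split} applies to the call that RW would make on it. By a union bound, all these calls succeed except with probability $15\gamma^22^\gamma e^{-\tau}\le\delta/2$.

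On this event, induction on $j$ shows that every cell has the form just described, and that every cell with more than one label is split. Since $L\le\gamma$, run $h$ ends with the true partition of the indices outside $\bigcup_{j,a}F_{h,j,a}$. Any two indices lie outside this union for some $h\in[3]$. Step~3 of RW therefore returns the true partition. \qed

\subsection*{Proof of Theorem \ref{thm:split}}

We use three published facts.

\begin{itemize}
\item[(F1)] \cite[Lem.~1]{demanet} If $g$ is a standard Gaussian vector and $H$ is symmetric, then $|g^THg-\tr H|\le2\|H\|_F\sqrt\lambda+2\|H\|\lambda$ with probability at least $1-2e^{-\lambda}$.

\item[(F2)] \cite[Sec.~3.2]{dlpg} If $P$ is a polynomial of degree at most four in a Gaussian vector, with values in a normed space, then $(\E\|P\|^\tau)^{1/\tau}\le C\tau^2\E\|P\|$ for $\tau\ge2$. Hence $\|P\|\le C\tau^2\E\|P\|$ with probability at least $1-e^{-\tau}$.

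\item[(F3)] \cite[Cor.~2.2, Lem.~2.5, Thm.~3.14, Lem.~3.15]{bbvh} Let $Z$ be an $m\times d$ matrix with centered jointly Gaussian entries, where $d\ge\max\{m,2\}$. Suppose that $\E ZZ^T=a^2I$, that $\|\E Z^TZ\|\le b^2\le a^2$, and that $\E\ip HZ^2\le v^2\|H\|_F^2$ for all $H$. With probability at least $1-2e^{-\tau}$, all $m$ singular values of $Z$ are within $b+C\sqrt{av}\,(\log d)^{3/4}+Cv\sqrt\tau$ of $a$.
\end{itemize}

The first lemma says that shifted windows of one record are weakly correlated after whitening, whatever the spectrum. The trivial bound on its left-hand side is $mr$.

\begin{lem}\label{lem:filter}
Let $\mu$ satisfy \eqref{eq:model}, and let $v(z)=\sum_{t=0}^{r-1}v_tz^t$ with $\sum_t|v_t|^2=1$. Then
\[
\tr\big(T_m(\mu)^{-1}T_m(|v|^2\mu)\big)\le C\big(m+r\log(2r\kappa)\big).
\]
\end{lem}

\begin{proof}
The functional $\nu(F)=\tr(T_m(\mu)^{-1}T_m(F\mu))$ is linear and positive. Put $\rho=e^{-1/r}$, so that $1-\rho\ge1/(2r)$. For $|\zeta|=1$ define, on the unit circle,
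\[
F_\zeta(z)=\frac{(1-\rho)^2}{|z-\rho\zeta|^2}\in(0,1].
\]
We first bound $\nu(F_\zeta)$. The identity $|z-\rho^2\zeta|^2=\rho|z-\rho\zeta|^2+(1-\rho)^2(1+\rho+\rho^2)$ gives
\[
1+F_\zeta(z)\le\frac{|z-\rho^2\zeta|^2}{\rho|z-\rho\zeta|^2}.
\]
The eigenvalues of $T_m(\mu)^{-1}T_m(F_\zeta\mu)$ lie in $[0,1]$, where $x\log2\le\log(1+x)$. With $\mu'=|z-\rho\zeta|^{-2}\mu$, it follows that
\begin{equation}\label{eq:logdet}
\nu(F_\zeta)\log2\le\log\frac{\det T_m((1+F_\zeta)\mu)}{\det T_m(\mu)}
\le\frac mr+\log\frac{\det T_m(|z-\rho^2\zeta|^2\mu')}{\det T_m(|z-\rho\zeta|^2\mu')}.
\end{equation}
Let $\Lambda(w)=\min\{\int|p|^2\dd\mu':\deg p\le m,\ p(w)=1\}$ be the Christoffel function of $\mu'$ (see \cite{simon}). Computing the Gram determinant of the monic polynomials $1,(z-w),z(z-w),\dots,z^{m-1}(z-w)$ gives the classical identity
\[
\det T_{m+1}(\mu')=\Lambda(w)\det T_m(|z-w|^2\mu').
\]
The last ratio in \eqref{eq:logdet} therefore equals $\Lambda(\rho\zeta)/\Lambda(\rho^2\zeta)$. The choice $p=1$ gives $\Lambda(\rho\zeta)\le\kappa\sigma^2/(1-\rho)^2$. Since $\mathrm d\mu'\ge\frac14\sigma^2\dd f$ and $|p(w)|^2\le(1-|w|^2)^{-1}\int|p|^2\dd f$ for $|w|<1$, we also have $\Lambda(\rho^2\zeta)\ge\sigma^2(1-\rho)/4$. Hence
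\begin{equation}\label{eq:bump}
\nu(F_\zeta)\log 2\le m/r+\log(32r^3\kappa).
\end{equation}
Now apply the Poisson formula and Jensen's inequality to the polynomial $v(\cdot/\rho)$ at the point $\rho z$. With $\mathrm d\zeta$ denoting normalized arc length,
\[
|v(z)|^2\le\int\frac{1-\rho^2}{|z-\rho\zeta|^2}|v(\zeta/\rho)|^2\dd\zeta\le4r\int F_\zeta(z)|v(\zeta/\rho)|^2\dd\zeta .
\]
Apply $\nu$ to both sides, and use \eqref{eq:bump} and $\int|v(\zeta/\rho)|^2\dd\zeta\le\rho^{-2r}=e^2$.
\end{proof}

\begin{lem}\label{lem:white}
Let $x_1,\dots,x_n$ be independent observations of one model $\mu$ satisfying \eqref{eq:model}, and put $R=T_m(\mu)$. If $n\ge C(m/r+\log\kappa+\log^3(2Mn)+\tau)$, then $\frac12R\preceq\frac1n\sum_iC_i\preceq2R$ with probability at least $1-2e^{-\tau}$.
\end{lem}

\begin{proof}
Let $Z$ be the $m\times nr$ matrix with columns $R^{-1/2}x_{i,t}$. Each column is standard Gaussian, so $\E ZZ^T=nrI$. Independence across $i$ and the Cauchy--Schwarz inequality across $t$ give $\E\ip HZ^2\le r\|H\|_F^2$.

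The matrix $\E Z^TZ$ is block diagonal, with one $r\times r$ block for each $i$. The quadratic form of a block at a unit vector $v$ is
\[
\E\Big\|R^{-1/2}\sum_tv_tx_{i,t}\Big\|^2=\tr\big(R^{-1}T_m(|v|^2\mu)\big)\le nr/100,
\]
by Lemma~\ref{lem:filter} and the assumption on $n$. By (F3), the singular values of $Z/\sqrt{nr}$ differ from $1$ by at most
\[
\frac1{10}+C\Big(\frac{\log^3(nr)}{n}\Big)^{1/4}+C\sqrt{\frac\tau n}\le\frac14 .
\]
The claim follows because $ZZ^T/r=R^{-1/2}(\sum_iC_i)R^{-1/2}$.
\end{proof}

In the rest of the proof, $a\lesssim b$ means $a\le(\gamma\log(2/\delta))^Cb$ with $C$ independent of $C_*$. Note that $\tau\lesssim1$, $\lambda\lesssim\log N$, and $N\lesssim n_0$.

\emph{1) Whitening.} Put $R_\ell=T_m(\mu_\ell)$. By \eqref{eq:N}, Lemma~\ref{lem:white} applies to the observations of each label in $S_1$. Since $\hat C=(2/n_0)\sum_{i\in S_1}C_i$, except with probability $2\gamma e^{-\tau}$ we have
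\[
\sum_{\ell\in\cL}R_\ell\preceq\hat C\preceq72\gamma^2\sum_{\ell\in\cL}R_\ell .
\]
Condition on such a $\hat C$, and put $\Sigma_\ell=\hat C^{-1/2}R_\ell\hat C^{-1/2}\in\cV$. The vectors $u_i\sim\mathcal N(0,\Sigma_{\ell_i})$ are independent. For $\ell\in\cL$ we have $\Sigma_\ell\preceq I$, and the average $\bar\Sigma$ of these matrices satisfies $\bar\Sigma\succeq aI$ with $a=1/(72\gamma^3)$.

\emph{2) Concentration of the scores.} The matrix $A$ is independent of the $u_i$ with $i\in S'$, and it satisfies $\|A\|_F\le1$ and $\|A\|\le\lambda^{-1/2}$. By (F1), except with probability $2Ne^{-\lambda}=2e^{-\tau}$,
\[
|u_i^TAu_i-\ip A{\Sigma_{\ell_i}}|\le4\sqrt\lambda\qquad\text{for all }i\in S'.
\]
Indices with the same label are then never separated. Moreover, the scores lie in at most $\gamma$ intervals of length $8\sqrt\lambda$. If no cut is made, their range is at most $(2\gamma-1)8\sqrt\lambda$, and the numbers $\ip A{\Sigma_\ell}$, $\ell\in\cL$, differ by at most $16\gamma\sqrt\lambda$.

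Clipping changes $Y/\|Y\|_F$ by at most $\sqrt\lambda$ in nuclear norm, because each clipped eigenvalue $x$ satisfies $|x|\le\sqrt\lambda\,x^2$. Also $\|\Sigma_k-\Sigma_\ell\|\le1$. It thus remains to show, for $|\cL|\ge2$, that
\begin{equation}\label{eq:goal}
\max_{k,\ell\in\cL}|\ip Y{\Sigma_k-\Sigma_\ell}|>(16\gamma+1)\sqrt\lambda\,\|Y\|_F .
\end{equation}

\emph{3) Separation after whitening.} Let $D=\max_{k,\ell\in\cL}\|\Sigma_k-\Sigma_\ell\|_F$, and take $k\ne\ell$ in $\cL$. The matrix $\Sigma_k+\Sigma_\ell-2\bar\Sigma$ has Frobenius norm at most $2D$, so at most $4D^2/a^2$ of its eigenvalues are below $-a$. On the span of its other eigenvectors, $\Sigma_k+\Sigma_\ell\succeq aI$, and the restricted value of $\Delta(\Sigma_k,\Sigma_\ell)$ is at most $D^2/a^2$. By \eqref{eq:restrict}, $\Delta_m\le9D^2/a^2$. Hence \eqref{eq:sep} gives
\begin{equation}\label{eq:D}
D^2\gtrsim K\big(\log N+\sqrt{m\log N/N}\big)\ge Ky,\qquad\text{where } y=1+\sqrt{m/N}.
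\end{equation}

\emph{4) Noise bounds.} The matrices $\xi_i=\Phi_i-\Sigma_{\ell_i}\in\cV$ are independent and centered. For $H\in\cV$,
\[
\E\ip{\xi_i}H^2=\operatorname{Var}(u_i^THu_i)\le2\|H\|_F^2,
\]
and therefore $\E\|\xi_i\|_F^2\le2m$. With $s,t$ ranging over vectors with entries in $[-1,1]$, define
\begin{gather*}
E_1=\max_s\Big\|\sum_{i\in S_2}s_i\xi_i\Big\|_F,\qquad
E_2=\max_{s,t}\sum_{i\in S_2,\,j\in S_3}s_it_j\ip{\xi_i}{\xi_j},\\
E_3=\max_{k,\ell\in\cL}\sum_{i\in S_2\cup S_3}|\ip{\xi_i}{\Sigma_k-\Sigma_\ell}| .
\end{gather*}
For $S\in\{S_2,S_3\}$, let $\Psi_S=\sum_{i\in S}\epsilon_i\xi_i$ with independent uniform signs $\epsilon_i$. Then $\E\ip{\Psi_S}H^2\le2N\|H\|_F^2$ and $\E\|\Psi_S\|_F^2\le2Nm$. For a fixed bounded set $\mathcal H\subset\cV$, symmetrization and contraction \cite[Lem.~6.3, Thm.~4.12]{lt} give
\[
\E\sup_{H\in\mathcal H}\sum_{i\in S}|\ip{\xi_i}H|\le\sqrt2N\sup_{H\in\mathcal H}\|H\|_F+4\,\E\sup_{H\in\mathcal H}|\ip{\Psi_S}H| .
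\]
Taking $S=S_2$ and the unit ball for $\mathcal H$ yields $\E E_1\le CNy$. Next condition on the observations in $S_2$, and take $S=S_3$ and $\mathcal H=\{\sum_{i\in S_2}s_i\xi_i:|s_i|\le1\}$. This yields
\[
\E E_2\le\sqrt2N\,\E E_1+4\sum_{i\in S_2}\E|\ip{\Psi_{S_3}}{\xi_i}|\le\sqrt2N\,\E E_1+8N\sqrt{Nm}\le CN^2y .
\]
Finally, $\E E_3\le\sqrt2\gamma^2ND$. Each of $E_1,E_2,E_3$ is a norm of a Gaussian polynomial of degree at most four. By (F2), except with probability $3e^{-\tau}$,
\begin{equation}\label{eq:noise}
E_1\lesssim Ny,\qquad E_2\lesssim N^2y,\qquad E_3\lesssim ND .
\end{equation}

\emph{5) The learned direction.} For $s\in[-1,1]^{S_2}$, let $s'$ be $s$ minus its average, so that $\sum_is_i'=0$ and $|s_i'|\le2$. Then
\[
\sum_is_i(\Phi_i-\bar\Phi_2)=U_s+\Xi_s,\qquad U_s=\sum_is_i'(\Sigma_{\ell_i}-\Sigma_\ell),\qquad\Xi_s=\sum_is_i'\xi_i,
\]
for any $\ell\in\cL$. Define $U_t$ and $\Xi_t$ likewise on $S_3$. By \eqref{eq:noise}, for all $s,t$,
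\[
|s^TGt-\ip{U_s}{U_t}|\le4E_2+8NE_3\lesssim N^2(y+D).
\]
By \eqref{eq:D}, this error is at most $c_0n_0^2D^2/4$ if $C_*$ is large enough.

Choose two labels that attain $D$. Let $s$ equal $1$ on $\lceil n_0\rceil$ indices with the first label, $-1$ on $\lceil n_0\rceil$ indices with the second, and $0$ elsewhere, and choose $t$ in the same way. Then $\ip{U_s}{U_t}\ge n_0^2D^2$. A bilinear form on a product of cubes attains its maximum at sign vectors. So the pair $s,t$ found by the routine satisfies $\ip{U_s}{U_t}\ge c_0n_0^2D^2/2$.

The matrix $U_t$ is a combination of differences $\Sigma_k-\Sigma_\ell$ whose coefficients have total modulus at most $2N$. Hence $|\ip{U_s}{\Sigma_k-\Sigma_\ell}|\gtrsim ND^2$ for some $k,\ell\in\cL$. On the other hand, $|\ip{\Xi_s}{\Sigma_k-\Sigma_\ell}|\le2E_3\lesssim ND$, and $Y=U_s+\Xi_s$ has $\|Y\|_F\le2ND+2E_1$. Using \eqref{eq:D}, we obtain
\[
\frac{|\ip Y{\Sigma_k-\Sigma_\ell}|}{\|Y\|_F}\gtrsim\frac{D^2}{D+\sqrt{m/N}}\ge\frac12\min\Big\{D,\,D^2\sqrt{N/m}\Big\}\gtrsim\sqrt{K\log N}.
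\]
For large $C_*$ this proves \eqref{eq:goal}. The failure probabilities add up to $(2\gamma+5)e^{-\tau}\le5\gamma e^{-\tau}$. \qed

\subsection*{Proof of Theorem \ref{thm:low1}}

As in the converse for isotropic mixtures \cite{ndaoud}, we choose the difference between the models at random. Here the labels are $\pm1$.

\emph{1) The models.} Let $p=\lfloor(M-1)/4\rfloor\ge M/8$, and let $\theta_1,\dots,\theta_p$ be independent uniform signs. Define an even sequence on $\mathbb Z/M\mathbb Z$ by $e_{\pm(2k-1)}=\theta_k$ and $e_{\pm2k}=-\theta_k$ for $k\in[p]$, with all other entries zero. Put
\[
\varphi(f)=\frac1M\sum_{n=0}^{M-1}e_n\,(2\mathsf F_{2M}-\mathsf F_M)(f-n/M),\qquad
a^2=\frac1{100}\max\Big\{\frac{\log N}M,\sqrt{\frac{\log N}{MN}}\Big\}.
\]
The Fej\'er kernels are nonnegative. Averaged over the shifts $n/M$, $\mathsf F_M$ gives $1$ and $\mathsf F_{2M}$ gives $1+\cos(2\pi Mf)$. Hence $|\varphi|\le5$. Since $a\le1/10$, the noisy PSDs $1\pm a\varphi$ take values in $[1/2,3/2]$.

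The Fourier coefficients of $2\mathsf F_{2M}-\mathsf F_M$ equal one up to order $M$. So $T_M(\varphi)$ is circulant with eigenvalues $e_n$, and its entries $\varphi_j$ satisfy $\sum_{j\bmod M}\varphi_j^2=4p/M$. For $m=\lceil3M/4\rceil$, keeping only the lags $|j|\le M/2$ gives
\[
\Delta_m=a^2\sum_{|j|<m}(m-|j|)\varphi_j^2\ge a^2p,
\]
which is the separation claimed.

\emph{2) The information in one label.} In the real Fourier basis, $x_i$ consists of $p$ independent blocks with laws $P_{\ell_i\theta_k}$, together with coordinates whose law is fixed. Here
\[
P_\pm=\mathcal N\big(0,\operatorname{diag}(1\pm a,1\pm a,1\mp a,1\mp a)\big),\qquad J=\KL(P_+\|P_-)=\frac{4a^2}{1-a^2}\le5a^2 .
\]
Write $P_\pm=(1\pm\psi)\bar P$ with $\bar P=(P_++P_-)/2$. Swapping the two halves of a block preserves $\bar P$ and negates $\psi$. Together with the convexity of $\operatorname{artanh}$ on $[0,1)$, this gives, for $|u|\le1$,
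\begin{equation}\label{eq:sdpi}
\KL\big((1+u\psi)\bar P\,\|\,(1-u\psi)\bar P\big)=2\int u\psi\operatorname{artanh}(u\psi)\dd\bar P\le u^2J .
\end{equation}

Fix a labeling with cluster sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $Q_0$ be the law of the data, averaged over $\theta$, and let $Q_i$ be this law after label $i$ is flipped. The observations other than $x_i$ have the same law under $Q_0$ and $Q_i$. Let $u_k$ be the posterior mean of $\theta_k$ given these observations. By Pinsker's inequality, $\E u_k^2$ is at most twice their mutual information with $\theta_k$. Thus $\E u_k^2\le2N\KL(P_+\|\bar P)\le NJ$.

Given the other observations, the blocks of $x_i$ are independent with laws $(1\pm u_k\psi)\bar P$, where the sign is the label of $x_i$. By \eqref{eq:sdpi},
\[
\KL(Q_i\|Q_0)\le pJ\min\{1,NJ\}\le\frac M4\min\{5a^2,25Na^4\}\le\frac{\log N}{80}.
\]
The $N$ flipped labelings define distinct partitions with cluster sizes at least $N/3$. By Fano's inequality, the average error probability of any algorithm over these labelings is at least $1-1/80-\log2/\log N>1/2$. \qed

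\subsection*{Proof of Theorem \ref{thm:low2}}

Steps 1--4 prove (a), and Step 5 deduces (b). Taking $c$ small forces $M$, $N$, and $M/N$ to be large. We write $o(1)$ for quantities that vanish as $M\to\infty$, uniformly in $N$ and in the labels. Choose an integer $q\in[M/(2200N),M/(1100N)]$ such that $p=M-q$ is even. Put $\beta=M^{-10}$ and $\varepsilon=M^{-20}$.

\emph{1) The models.} For $b\in\R^{p-1}$ with $\|b\|_1\le M^2\beta$, let
\[
a(z)=1+\sum_{j=1}^{p-1}b_jz^j,\qquad a^*(z)=z^pa(1/z).
\]
We extend $a$ by one step of the Levinson recursion in two ways. With $\varepsilon_1=\varepsilon/4$, $\varepsilon_2=\varepsilon$, and $\rho_\ell=(1-\varepsilon_\ell^2)^{1/2}$, put $a_\ell=a+\rho_\ell a^*$. The noisy PSD of model $\ell$ is $\varepsilon_\ell^2/|a_\ell|^2$.

On the unit circle $|a^*|=|a|$, so $a_\ell$, like $a$, has no zeros in the closed unit disc. Also $a_\ell(0)=1$. Model $\ell$ is therefore autoregressive with prediction error filter $a_\ell$ and innovation variance $\varepsilon_\ell^2$. Moreover,
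\[
\frac{\varepsilon_\ell^2}{|a_\ell|^2}=\frac1{|a|^2}\sum_{n\in\mathbb Z}(-\rho_\ell)^{|n|}\Big(\frac{a^*}a\Big)^n .
\]
For $n\ge1$, the function $|a|^{-2}(a^*/a)^n=z^p(a^*)^{n-1}a^{-n-1}$ has no Fourier coefficients of order below $p$, and the terms with $n\le-1$ are the conjugates of these. Hence the first $p$ samples have covariance $T_p(|a|^{-2})$ under both models. The powers are at most $4$ and the PSDs are at least $\varepsilon^2/144$, so \eqref{eq:model} holds with $\kappa=576M^{40}$.

Apply the filter $a_1$ at the times $p,\dots,M-1$. Under model~1 the $q$ outputs have covariance $(\varepsilon/4)^2I$. Under model~2 they are the innovations plus the output of the filter $(\rho_1-\rho_2)a^*$, whose entries have standard deviation at most $3\varepsilon^2$. Their covariance is thus at least $(\varepsilon-3\varepsilon^2\sqrt q)^2I\succeq(\varepsilon/2)^2I$. By \eqref{eq:restrict}, $\Delta_M\ge(3/5)^2q\ge cM/N$.

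\emph{2) An explicit likelihood.} Draw $b\sim\mathcal N(0,\beta^2I)$, conditioned on $\|b\|_1\le M^2\beta$. This event has probability $1-o(1)$. Let $P_{\boldsymbol\ell}$ be the resulting law of the data under the labeling $\boldsymbol\ell$.

Define a second law $Q_{\boldsymbol\ell}$ as follows. Draw $b$ without conditioning, let the first $p$ samples of all records be independent standard Gaussians, and generate the remaining samples by
\begin{equation}\label{eq:rec}
x_i[t]+x_i[t-p]+\sum_{j=1}^{p-1}b_j\big(x_i[t-j]+x_i[t+j-p]\big)=\varepsilon_{\ell_i}w_i[t],\qquad p\le t<M,
\end{equation}
with independent standard Gaussians $w_i[t]$. For fixed $b$ with $\|b\|_1\le M^2\beta$, this replaces $T_p(|a|^{-2})$ by $I$ and $\rho_\ell$ by $1$. By the chain rule, the Kullback--Leibler divergence of the original law from the modified one is at most $CNM(\|b\|_1^2+\varepsilon^2)=o(1)$. So $P_{\boldsymbol\ell}$ and $Q_{\boldsymbol\ell}$ are within $o(1)$ in total variation.

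Write the left-hand sides of \eqref{eq:rec} as $y+\Gamma b$. The vector $y\in\R^{Nq}$ has entries $x_i[t]+x_i[t-p]$, and both $y$ and $\Gamma\in\R^{Nq\times(p-1)}$ are functions of the data alone. Integrating over $b$ with the data fixed shows that the density of $Q_{\boldsymbol\ell}$ is a label-independent factor times the density of
\[
\mathcal N\big(0,\beta^2\Gamma\Gamma^T+\operatorname{diag}(\varepsilon_{\ell_i}^2)\big)
\]
evaluated at $y$. On the set $\mathcal E=\{\Gamma\Gamma^T\succeq I,\ \|y\|\le M^4\beta\}$, changing the labeling changes the log-density by at most
\[
Nq\,\varepsilon^2/\beta^2+\|y\|^2\varepsilon^2/\beta^4=o(1).
\]

\emph{3) The set $\mathcal E$ has $Q_{\boldsymbol\ell}$-probability $1-o(1)$.} With probability $1-o(1)$, we have $\|b\|_1\le M^2\beta$, and all initial samples and all $w_i[t]$ have modulus at most $M$. Induction in \eqref{eq:rec} then bounds all samples by $2M$ and all entries of $y$ by $5M^3\beta$. In particular $\|y\|\le M^4\beta$.

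Extend the first $p$ samples of $x_i$ to a sequence with $\tilde x_i[t+p]=-\tilde x_i[t]$, and build $\tilde\Gamma$ from the $\tilde x_i$ as $\Gamma$ is built from the $x_i$. For $p\le t<M$, the differences $x_i[t]-\tilde x_i[t]$ are the entries of $y$. Hence $\|\Gamma-\tilde\Gamma\|\le10M^4\beta\le1$. It suffices to show that $\|\tilde\Gamma^Tv\|\ge2$ for all unit vectors $v=(v_{i,t})_{i\in[N],\,0\le t<q}$.

Let $\omega_n=\pi(2n-1)/p$ for $n\in[p/2]$. The sines and cosines at these frequencies form an orthogonal basis of $\R^p$, so
\[
\tilde x_i[t]=\sqrt{2/p}\,\sum_n\operatorname{Im}\big(\bar g_{i,n}e^{\im\omega_nt}\big),
\]
where the real and imaginary parts of the $g_{i,n}$ are independent standard Gaussians. The entry of $\tilde\Gamma$ in row $(i,p+t)$ and column $j$ is
\[
\tilde x_i[t+j]-\tilde x_i[t-j]=2\sqrt{2/p}\,\sum_n\sin(\omega_nj)\operatorname{Re}\big(\bar g_{i,n}e^{\im\omega_nt}\big).
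\]
With $\hat v(\omega)=(\sum_tv_{i,t}e^{\im\omega t})_{i\in[N]}$ and $g_n=(g_{i,n})_{i\in[N]}$, orthogonality gives
\begin{equation}\label{eq:freq}
\|\tilde\Gamma^Tv\|^2=4\sum_n\ip{g_n}{\hat v(\omega_n)}^2,
\end{equation}
where the inner product is the real one on $\mathbb C^N=\R^{2N}$.

Put $\theta_k=\pi(k-\frac12)/q$ for $k\in[q]$. Parseval's identity gives $\sum_k\|\hat v(\theta_k)\|^2=q\|v\|^2$ for all real $v$. Since $p/q\ge1100N-1$, we can choose, for each $k$, a group of $32N$ frequencies $\omega_n$ within $1/(10q)$ of $\theta_k$. These groups are disjoint. The vectors $g_n$ of one group are the rows of a $32N\times2N$ standard Gaussian matrix. Its singular values lie in $[2\sqrt{2N},6\sqrt{2N}]$ except with probability $2e^{-N}$ \cite[Thm.~II.13]{ds}. As $N\ge2\log M$, this holds for all groups with probability $1-o(1)$.

For $\omega_n$ in group $k$, expand
\[
\hat v(\omega_n)=\sum_{d\ge0}\frac{(q(\omega_n-\theta_k))^d}{d!}\,\im^d\,\widehat{v^{(d)}}(\theta_k),\qquad v^{(d)}_{i,t}=(t/q)^dv_{i,t},
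\]
and note that $\|v^{(d)}\|\le1$. Consider the vector of the inner products in \eqref{eq:freq} over all chosen frequencies. The term $d=0$ contributes a vector of norm at least $2\sqrt{2Nq}$. Each term $d\ge1$ contributes a vector of norm at most $6\sqrt{2Nq}\,10^{-d}/d!$. Since $6(e^{1/10}-1)<1$, we get $\|\tilde\Gamma^Tv\|\ge2\sqrt{2Nq}\ge2$.

\emph{4) Conclusion of (a).} By Steps 2 and 3, any two of the laws $P_{\boldsymbol\ell}$ are within $o(1)$ in total variation. Take ten labelings that define distinct partitions with cluster sizes at least $N/3$. The success probability of any algorithm, averaged over these labelings and over $b$, is at most $1/10+o(1)$. This proves (a).

\emph{5) Proof of (b).} Carry out the construction above with $m$ in place of $M$. We convert each resulting $m\times m$ covariance matrix $T$ into a process whose samples beyond the $m$th carry almost no further information.

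Consider the matrices $T_m(\mu)$ with $\mu$ symmetric, finitely supported, and without mass at $z=-1$. They form a convex cone that is dense in the cone of real positive semidefinite Toeplitz matrices, and hence contains its interior. So $T=T_m(\mu)$ for such a $\mu$. Substitute $z=(1+\im u)/(1-\im u)$, and let $V(t)$, $t\in\R$, be the stationary Gaussian process with spectral measure $(1+u^2)^{1-m}\mu$ in the angular frequency $u$. It is a finite sum of sinusoids. With $\partial=\mathrm d/\mathrm dt$, the variables
\[
(1+\partial)^j(1-\partial)^{m-1-j}V(0),\qquad 0\le j<m,
\]
have covariance matrix $T$. They are the image of $\xi=(\partial^jV(0))_{0\le j<m}$ under an invertible linear map that does not depend on $T$.

For small $h>0$, take $x[t]=V(ht)+h^{m-1/2}w[t]$ as the new noisy process, with $w$ standard white noise. For $0\le t<M$, Taylor's formula gives
\[
x[t]=\sum_{j<m}\xi_j\frac{(ht)^j}{j!}+h^{m-1/2}w[t]+O(h^m)
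\]
in mean square. Conditioning on $V$ shows that dropping the remainder changes the law by $O(h^{1/2})$ in total variation. What is left can be simulated from one $\mathcal N(0,T)$ vector without knowing $T$. Conversely, polynomial interpolation of $x[0],\dots,x[m-1]$ is an invertible linear map that returns $\xi+O(h^{1/2})$. So the separation $\Delta_m$ of the new models converges to that of the old ones as $h\to0$.

Both limits hold for each $b$. By dominated convergence, we can choose $h$ so that the average success probability of every algorithm is at most $1/4$, while at least half of the separation is retained with probability at least $3/4$ over $b$. Every algorithm then succeeds with probability at most $1/3$ on some instance with $\Delta_m\ge cm/N$. \qed

\end{document}
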